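# Spurious solutions of the forward-backward SDE for the score of a diffusion model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Along the reverse-time dynamics of a denoising diffusion probabilistic model (DDPM), the score solves a coupled forward-backward stochastic differential equation (FBSDE) whose only input is the gradient of the log data density. We show that in every dimension $d\ge2$ a solution of this system need not generate the data. Given two absolutely continuous laws $\mu$ and $\nu$, we construct a smooth density that is arbitrarily close to $\mu$ in total variation, is positive off a Lebesgue null set, and satisfies a log-Sobolev inequality. Its FBSDE has a Markovian strong solution whose output is arbitrarily close to $\nu$, under every noise schedule with small enough terminal signal level.

For strictly positive smooth densities whose log-ratio to the Gaussian is $\Lambda$-Lipschitz, the solution is unique. We show that a mean-square residual $e^{-c\Lambda}$ is nevertheless compatible with a total variation error close to one, even when the log-Sobolev constant is bounded by an absolute constant.

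The obstruction is the curl of the drift. For positive smooth densities and bounded smooth drifts, the residual together with a curl penalty and an initialization term bounds the relative Fisher information of the output, with constants independent of the dimension.

**Key words:** Denoising diffusion probabilistic model, forward-backward stochastic differential equations, non-uniqueness, Burgers system, logarithmic Sobolev inequality.

**AMS MSC 2020:** 60H10, 60H30, 93E20, 35K59

## 1 Introduction

A DDPM [14] generates data by discretizing a reverse-time SDE whose drift contains a learned score. The discretization error is now well understood [5, 2, 7, 15]. These bounds take as input the $L^2$ distance between the learned and the true score. That distance cannot be observed directly, since the true score is unknown.

In his analysis of DDPMs under general noise schedules, Nakano [22] observes that the reverse-time process $\hat X$ and the score $\hat Y$ along it satisfy

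$$
\begin{aligned}
d\hat X_\tau&=\beta_{1-\tau}\big(\tfrac12\hat X_\tau+\hat Y_\tau\big)d\tau+\sqrt{\beta_{1-\tau}}\,d\hat W_\tau, &\hat X_0&\sim N(0,I_d),\\
d\hat Y_\tau&=-\tfrac12\beta_{1-\tau}\hat Y_\tau\,d\tau+\hat Z_\tau\,d\hat W_\tau, &\hat Y_1&=\nabla\log p_{data}(\hat X_1).
\end{aligned}\tag{1}
$$

The unknown scores at positive noise levels do not appear in (1). When $\nabla\log p_{data}$ is available, a model can therefore be checked against (1), or trained to satisfy it, using only its own trajectories. This raises the converse question: *does a sampler that solves (1), exactly or approximately, generate the data?*

One obstruction is familiar. If the support is disconnected, $\nabla\log p_{data}$ does not see the weights of the components [25]. A log-Sobolev inequality excludes this and makes $\nabla\log p_{data}$ a stable description of the law [17]. One might expect it to settle the question.

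We prove that it does not. After a small perturbation of the data law, (1) has a solution that generates nearly any prescribed density. The mechanism is as follows. On a small flat slit where $p_{data}$ vanishes, $\log p_{data}$ tends to $-\infty$ from both sides, so the terminal condition cannot detect a jump of $\log p_{data}$ across the slit. Such a jump may vary along the slit and vanish near its edge, provided that the drift is allowed to have curl. The jumps hidden in many small slits add up to a prescribed vector field, while the slits leave the log-Sobolev inequality intact. We also show that penalizing the curl restores the expected error bound.

### Related work

The FBSDE structure of the score is used in [7, 22] to bound discretization errors. The revised version [23] of [22] proves uniqueness for the backward equation along the *given* exact reverse process. In our question the forward process is unknown as well. For Lipschitz coefficients under standard growth conditions, nondegenerate noise makes coupled systems uniquely solvable [21, 9]. Han and Long [13] give a posteriori bounds under weak coupling or monotonicity.

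After a change of variables, (1) is the first-order optimality system of Föllmer's control problem [12]. Its Markovian solutions are fixed points of adjoint matching [10], a method used for fine-tuning and sampling. Domingo-Enrich and Han [11] show that such fixed points are optimal, assuming a $C^1$ terminal cost with polynomially growing derivatives and uniqueness for the Hamilton–Jacobi–Bellman equation. In our Theorem 1 the terminal cost is infinite on a null set, so there is no conflict with [9, 11]. In Theorem 2 it is smooth with bounded derivatives. That theorem shows that these uniqueness results have no stability estimate that is polynomial in the first two derivative bounds and the log-Sobolev constant.

The martingale property in (1) corresponds to the consistency property of Daras et al. [8], and leads to a Burgers system (see also [24]). Their identification theorem assumes that the field is a gradient. Lai et al. [20] penalize a closely related equation, and Chao et al. [4] penalize the asymmetry of the Jacobian. Theorem 3 gives an error bound that uses the latter penalty, and Theorem 2 shows that it cannot be omitted. We know of no earlier example of non-uniqueness for (1) with a log-Sobolev target.

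### Contributions

- For $d\ge2$, we construct exact solutions of (1) with nearly arbitrary output. The data densities are smooth, almost everywhere positive, and satisfy a log-Sobolev inequality (Theorem 1).
- For $d\ge2$, we prove that (1) is exponentially ill-conditioned within the class of strictly positive densities assumed in [22], at bounded log-Sobolev constant (Theorem 2).
- For positive smooth densities and bounded smooth drifts, we give a dimension-free a posteriori bound with a curl term. At zero terminal signal and under an integrability condition, its optimal constant is the log-Sobolev constant (Theorem 3).

### Organization of the paper

Section 2 states the results, describes the construction, and deduces the theorems from seven lemmas. Section 3 proves the lemmas.

## 2 Main results

### 2.1 Notation

Let $\gamma=N(0,I_d)$ and $P_s\psi(x)=\mathbb E\psi(x+\sqrt s\,\xi)$ with $\xi\sim\gamma$. We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|_2$ for the $L^2$ norm of a random variable, and $\mathcal L(\cdot)$ for its law. We use $D_{TV}(\mu,\nu)=\sup_B|\mu(B)-\nu(B)|\in[0,1]$, the relative entropy $D_{KL}$, and

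$$\mathcal I(\nu\|\mu)=\int\Big|\nabla\log\frac{d\nu}{d\mu}\Big|^2d\nu .$$

The log-Sobolev constant $C_{LS}(\mu)$ is the least $C$ such that $\mathrm{Ent}_\mu(\psi^2)\le2C\int|\nabla\psi|^2d\mu$ for all $\psi\in C_c^\infty$. For smooth positive densities, $D_{KL}(\nu\|\mu)\le\frac12C_{LS}(\mu)\,\mathcal I(\nu\|\mu)$.

Let $\mathcal G$ be the set of probability densities $g$ with respect to $\gamma$ such that $\log g\in\mathbb R+C_c^\infty$. Let $\mathcal U$ be the set of smooth vector fields on $[0,1]\times\mathbb R^d$ that are bounded together with all their derivatives.

### 2.2 Results

Write $\mu_{data}=f\gamma$. For a noise schedule $\{\alpha_i\}_{i=1}^n\subset(0,1)$, put $\bar\alpha_i=\alpha_1\cdots\alpha_i$. The rate $\beta$ in (1) satisfies $\exp(-\int_0^1\beta_r\,dr)=\bar\alpha_n$. Set

$$t=\exp\Big(-\int_0^{1-\tau}\beta_r\,dr\Big),\qquad X_t=\sqrt t\,\hat X_\tau,\qquad Y_t=\frac{\hat X_\tau+\hat Y_\tau}{\sqrt t},\qquad t_0=\bar\alpha_n .$$

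By Itô's formula, (1) becomes

$$X_t=W_t+\int_{t_0}^tY_r\,dr,\qquad Y_t=\mathbb E\big[\nabla\log f(X_1)\mid\mathcal F_t\big],\qquad t_0\le t\le1,\tag{2}$$

where $W$ is a Brownian motion with augmented filtration $\{\mathcal F_t\}$. The schedule enters only through $t_0$. We put $X=W$ on $[0,t_0]$ and also allow $t_0=0$. A *solution* is an adapted pair satisfying (2), with $f(X_1)>0$ a.s. and $\nabla\log f(X_1)\in L^2$.

A vector field $u$ defines a sampler by

$$dX_t=Y_t\,dt+dW_t,\qquad Y_t=u(1-t,X_t),\qquad X_{t_0}=W_{t_0}.\tag{3}$$

The process $Y$ has no drift when $u$ solves the Burgers system

$$\partial_su=(u\cdot\nabla)u+\tfrac12\Delta u.\tag{4}$$

The true score corresponds to the solution $u^f(s,\cdot)=\nabla\log P_sf$. Its path law $\mathbb Q^f_{t_0}$ has density $f(W_1)/P_{1-t_0}f(W_{t_0})$ with respect to Wiener measure. Its output is $\mu_{data}$ when $t_0=0$.

Our main result is the following.

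**Theorem 1.** *Let $d\ge2$, let $\mu,\nu$ be absolutely continuous probability measures on $\mathbb R^d$, and let $\varepsilon>0$. There exist $\delta>0$, a probability measure $\mu_{data}=f\gamma$, and a smooth field $u$ on $(0,1]\times\mathbb R^d$ with the following properties.*

1. *The function $f$ is $C^\infty$, constant outside a compact set, and positive outside a finite union of $(d-1)$-dimensional cubes. Moreover $\nabla\log f\in L^q(\mu_{data})$ for all $q<\infty$.*
2. *$D_{TV}(\mu_{data},\mu)<\varepsilon$ and $C_{LS}(\mu_{data})<\infty$. If $\mu=\gamma$, then $C_{LS}(\mu_{data})\le C_d$, where $C_d$ depends only on $d$.*
3. *For every $t_0\in[0,1)$, the strong solution of (3) extends to $t=1$ and solves (2). All moments of $Y_1$ are finite.*
4. *If $t_0\le\delta$, then $D_{TV}(\mathcal L(X_1),\nu)<\varepsilon$.*

*Remark.* The Euler scheme for (3) on the grid $t=\bar\alpha_i$ is the DDPM sampler of [14], with variances $1-\alpha_i$ and score estimates $\sqrt{\bar\alpha_i}\,u(1-\bar\alpha_i,\sqrt{\bar\alpha_i}x)-x$; compare [18]. Since $Y$ is a martingale, Girsanov's theorem bounds the relative entropy of (3) with respect to this scheme by $\frac12\max_i(1-\alpha_i)\,\mathbb E|Y_1|^2$. So with fine steps the discrete algorithm also produces a law close to $\nu$.

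The next theorem concerns densities with $|\nabla\log f|\le\Lambda$. This is condition (H1) of [22] with $Q=I_d$ and $c_0=\Lambda$.

**Theorem 2.** *(a) There is an absolute constant $C_*$ with the following property. For each $\varepsilon\in(0,1)$ there are $c,\delta,\Lambda_0>0$ such that, for all $d\ge2$ and $\Lambda\ge\Lambda_0$, one can find a smooth positive density $f$ with*

$$|\nabla\log f|\le\Lambda,\qquad|\nabla^2\log f|\le\Lambda^2,\qquad C_{LS}(f\gamma)\le C_*,$$

*and a field $u\in\mathcal U$ such that, for all $t_0\le\delta$, the process $Y$ in (3) is a martingale and*

$$\mathbb E|Y_1-\nabla\log f(X_1)|^2\le e^{-c\Lambda},\qquad D_{TV}(\mathcal L(X_1),f\gamma)\ge1-\varepsilon .$$

*(b) Let $f$ be positive and $C^1$ with $|\nabla\log f|\le\Lambda$. For every square-integrable martingale $Y$, the process $X_t=W_t+\int_{t_0}^tY_r\,dr$ satisfies*

$$D_{KL}(\mathcal L(X)\|\mathbb Q^f_{t_0})\le\tfrac12e^{4\Lambda+2\Lambda^2}\,\mathbb E|Y_1-\nabla\log f(X_1)|^2 .$$

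*Moreover, (2) has a unique solution.*

Part (b) is a short consequence of a known Hessian estimate (cf. [3]) and is included for comparison. We do not close the gap between the exponents $\Lambda$ and $\Lambda^2$. We also leave open whether exact non-uniqueness can occur for an everywhere positive smooth $f$.

To state the positive result, let $u\in\mathcal U$ and define

$$r=(u\cdot\nabla)u+\tfrac12\Delta u-\partial_su,\qquad\Omega_{ij}=\partial_ju_i-\partial_iu_j .$$

Write $r_t,\Omega_t$ for their values at $(1-t,X_t)$. Thus $r_t$ is the drift of $Y$ and $\Omega_t$ is the curl. Put

$$\mathcal R(u)=\|Y_1-\nabla\log f(X_1)\|_2+\int_{t_0}^1t\|r_t\|_2\,dt+\Big(t_0^2\|Y_{t_0}\|_2^2+\frac34\int_{t_0}^1t^2\|\Omega_t\|_2^2\,dt\Big)^{1/2}.$$

The first two terms form the residual of (2). Every term is computed along the sampler's own trajectories, and none involves the normalizing constant of $f$.

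**Theorem 3.** *Let $d\ge1$ and let $f$ be smooth and positive.*

*(a) For all $u\in\mathcal U$ and $t_0\in[0,1)$, we have $\mathcal I(\mathcal L(X_1)\|\mu_{data})\le\mathcal R(u)^2$. Hence, if $C_{LS}(\mu_{data})<\infty$,*

$$D_{KL}(\mathcal L(X_1)\|\mu_{data})\le\tfrac12C_{LS}(\mu_{data})\,\mathcal R(u)^2 .$$

*(b) Suppose that $t_0=0$ and $\nabla\log f\in L^2(\gamma)$. If $D_{KL}(\mathcal L(X_1)\|\mu_{data})\le\frac12C\,\mathcal R(u)^2$ for all $u\in\mathcal U$, then $C\ge C_{LS}(\mu_{data})$.*

For $d=1$ the curl vanishes. So the restriction $d\ge2$ in Theorem 2(a) is necessary.

### 2.3 Proof outline

Fix $f_0,g\in\mathcal G$, both constant outside the ball of radius $R-1$, and put $A=\nabla\log(g/f_0)$. We perturb $f_0$ so that (2) acquires a solution imitating $\mathbb Q^g_{t_0}$.

The construction has one parameter $h>0$, always assumed small in terms of $d,f_0,g$. Constants $C,c>0$ depend only on $d,f_0,g$, unless they carry a subscript. We first work with space magnified by $1/h$ and time by $1/h^2$.

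**Profiles.** Let $\Psi(z)=\int_z^1(a-z)a^{-3}e^{-1/(1-a)}da$ for $0<z<1$, and $\Psi(z)=0$ for $z\ge1$. Put

$$\kappa_0(z)=e^{-\Psi(|z|)},\quad\kappa_0(0)=0,\qquad\kappa_1(z)=\kappa_0\big((2|z|-1)_+\big).$$

The function $\Psi$ is convex and of order $1/z$ near $0$. Hence both profiles are smooth and even, vanish to infinite order at $0$, and equal $1$ for $|z|\ge1$. They are nondecreasing and log-concave on $[0,\infty)$, and $|\kappa_i'|\le C_q\kappa_i^{1-1/q}$ for all $q>1$. Their zero sets are $\{0\}$ and $[-\frac12,\frac12]$ respectively. Let $\kappa$ be either of them.

**The density.** Let $M=40\sqrt d$ and $K=\{k\in M\mathbb Z^d:|hk|\le R\}$, so that $\#K\le Ch^{-d}$. For $k\in K$, choose $\theta_k\ge0$ and a unit vector $n_k$ with

$$\theta_kn_k=hM^dA(hk).\tag{5}$$

Attach to $k$ orthonormal coordinates $(y,z)\in\mathbb R^{d-1}\times\mathbb R$, centered at $k$, with $z$ in the direction $n_k$. Let $Q_k(a)=[-a,a]^d$ in these coordinates. Define

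$$\omega_k=1-\big(1-\kappa(z/h)\big)\prod_{i=1}^{d-1}\big(1-\kappa_1(y_i/8)\big).$$

Then $\omega_k=\kappa(z/h)$ on the ball $B(k,4)$, and $\omega_k=1$ outside $Q_k(8)$.

Fix a smooth cutoff $\chi$ that equals $1$ on $B(0,4)$ and is supported in $B(0,5)$. Define $F_0$ by

$$\log F_0(x)=\log f_0(hx)+\sum_{k\in K}\chi(x-k)\big(\log f_0(hk)-\log f_0(hx)\big).$$

Then $c\le F_0\le C$ and $|F_0-f_0(h\,\cdot)|+|\nabla F_0|\le Ch$. Finally, set

$$F=F_0\prod_{k\in K}\omega_k,\qquad f(x)=\frac{F(x/h)}{\int F(x'/h)\,\gamma(dx')}.$$

On $B(k,4)$, the function $F$ coincides with $F^{(k)}:=f_0(hk)\kappa(z/h)$, which depends on $z$ only. Since $\omega_k$ dominates each profile appearing in it,

$$|\nabla f|\le C_{q,h}\,f^{1-1/q},\qquad q>1.\tag{6}$$

For $s>0$ write

$$U^*=\nabla\log P_sF,\qquad U_k=\nabla\log P_sF^{(k)},\qquad\lambda(s)=\frac1s+\frac{h^2}{s^2},\qquad G_k=e^{-\rho_k^2/(4s)},$$

where $\rho_k$ is the distance to the disc $\{|y|\le1,\ z=0\}$. The discs are well separated, so for $s\le1$,

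$$\sum_kG_k^{1/2}\le C,\qquad\sum_{j\ne k}G_jG_k\le Ce^{-c/s}.\tag{7}$$

The first lemma compares the true score with that of an infinite wall.

**Lemma 1.** *For $0<s\le1$ we have $P_sF\ge ce^{-h^2/s}$ and*

$$|\nabla^jU^*|+|\nabla^jU_k|\le C_j\lambda^{(j+1)/2},\qquad j\ge0,\tag{8}$$

$$|\nabla^j(U^*-U_k)|\,G_k^{1/2}\le Che^{-c/s},\qquad j=0,1,\tag{9}$$

$$\int G_k\,P_sF\,dx\le C\int_{\mathbb R}\kappa(z/h)e^{-z^2/(8s)}dz+Ce^{-c/s}.\tag{10}$$

*Moreover $|U^*(1,\cdot)|+|P_1F-f_0(h\,\cdot)|\le Ch$.*

The next lemma hides a compactly supported jump in one infinite wall. A field parallel to $n_k$ reduces (4) to a scalar equation, even when it depends on $y$. Write $U_k=b(s,z)n_k$.

**Lemma 2.** *There is a smooth solution $\phi_k$ on $(0,1]\times\mathbb R^d$ of*

$$\partial_s\phi=\tfrac12\Delta\phi+b\,\partial_z\phi+\tfrac12(\partial_z\phi)^2\tag{11}$$

*with $|\phi_k|+|\nabla_y\phi_k|\le Ch$, such that $V_k=(\partial_z\phi_k)n_k$ satisfies*

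$$|\nabla^jV_k|\le C_jh\lambda^{(j+1)/2}G_k\quad(j\ge0),\qquad\int V_k(1,x)\,dx=\theta_kn_k.\tag{12}$$

*The field $U_k+V_k$ solves (4).*

These fields can be glued into an exact solution.

**Lemma 3.** *There is a smooth solution $U$ of (4) on $(0,\infty)\times\mathbb R^d$, bounded with all its derivatives on $\{s\ge\sigma\}$ for every $\sigma>0$, such that*

$$\Big|U-U^*-\sum_kV_k\Big|\le Ch^2e^{-c/s},\qquad0<s\le1.\tag{13}$$

We return to the original units by putting $u(s,x)=h^{-1}U(s/h^2,x/h)$. This field solves (4), and the same scaling turns $U^*$ into $u^f$. Let $(X,Y)$ be the strong solution of (3) on $[t_0,1)$.

**Lemma 4.** *For each $t_0\in[0,1)$, the pair $(X,Y)$ extends to a solution of (2), and $Y_1$ has all moments. If $\kappa=\kappa_1$, then*

$$\mathbb E|(u-u^f)(s,X_{1-s})|^2\le C_he^{-c_h/s},\qquad s\le h^2,\quad t_0\le\tfrac12 .$$

**Lemma 5.** *As $h\to0$, we have $f\to f_0$ in $L^1(\gamma)$ and $\sup_{t_0\le1/2}D_{TV}(\mathcal L(X),\mathbb Q^g_{t_0})\to0$.*

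**Lemma 6.** *We have $C_{LS}(f\gamma)\le C_d\sup F_0/\inf F_0$, where $C_d$ depends only on $d$.*

The last lemma is independent of the construction.

**Lemma 7.** *Let $u\in\mathcal U$, and let $q_t$ be the density of $X_t$ in (3) with respect to $N(0,tI_d)$. Put $e=\nabla\log q_t-u(1-t,\cdot)$, and let $S$ be the symmetric part of $\nabla e$. Then $J(t)=t^2\,\mathbb E|e(t,X_t)|^2$ satisfies $J(t_0+)=t_0^2\|Y_{t_0}\|_2^2$ and*

$$J'(t)=t^2\,\mathbb E\Big[\tfrac34|\Omega_t|^2-|S(t,X_t)|^2-2e(t,X_t)\cdot r_t\Big],\qquad t_0<t\le1.\tag{14}$$

We now deduce the theorems.

*Proof of Theorem 1.* The set $\mathcal G$ is $L^1(\gamma)$-dense among probability densities. Choose $f_0,g\in\mathcal G$ such that $f_0\gamma$ and $g\gamma$ are within $\varepsilon/3$ of $\mu$ and $\nu$. Take $f_0=1$ if $\mu=\gamma$, in which case $F_0=1$. Use $\kappa=\kappa_0$.

Property 1 follows from the construction and (6). For small $h$, property 2 follows from Lemmas 5 and 6, and property 3 from Lemma 4. Finally,

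$$D_{TV}(\mathbb Q^g_{t_0},\mathbb Q^g_0)=\tfrac12\mathbb E|P_{1-t_0}g(W_{t_0})-1|\to0\qquad(t_0\to0),\tag{15}$$

and the output of $\mathbb Q^g_0$ is $g\gamma$. Together with Lemma 5, this gives property 4. ∎

*Proof of Theorem 2.* (a) Independent Gaussian coordinates with zero drift can be appended, so it suffices to treat $d=2$. Take $f_0=1$, $\kappa=\kappa_1$, and $g\in\mathcal G$ with $D_{TV}(g\gamma,\gamma)>1-\varepsilon/2$. By Lemma 5 and (15), we can fix $h$ and $\delta\le\frac12$ such that

$$D_{TV}(f\gamma,\gamma)<\varepsilon/8,\qquad D_{TV}(\mathcal L(X),\mathbb Q_0^g)<\varepsilon/8\quad(t_0\le\delta).$$

We stop this solution shortly before time $1$. For small $\sigma$ and $\tau=1-\sigma$, put

$$f'(x)=P_\sigma f(\sqrt\tau x),\qquad u'(s,x)=\sqrt\tau\,u(\sigma+\tau s,\sqrt\tau x).$$

Then $u'\in\mathcal U$ solves (4), so the associated process $Y'$ is a martingale. Its sampler $X'$ has the law of $(\tau^{-1/2}X_{\tau t})_t$, where $X$ is started at time $\tau t_0$.

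The measure $f'\gamma$ is the image of $f\gamma\otimes\gamma$ under the 1-Lipschitz map $(x,\xi)\mapsto\sqrt\tau x+\sqrt\sigma\xi$. By tensorization and Lemma 6, $C_{LS}(f'\gamma)$ is bounded by an absolute constant. Also $D_{TV}(f'\gamma,\gamma)<\varepsilon/8$.

By (8), $|\nabla^j\log f'|\le(C'_h/\sigma)^j$ for $j=1,2$. Choose $\sigma=C'_h/\Lambda$. Lemma 4 gives

$$\mathbb E|Y_1'-\nabla\log f'(X_1')|^2\le C_he^{-c_h/\sigma},$$

which is at most $e^{-c\Lambda}$ for large $\Lambda$, with $c$ depending only on $\varepsilon$.

The law of $X'_1$ is within $\varepsilon/8$ of $P_\sigma g(\sqrt\tau\,\cdot)\gamma$, and the latter tends to $g\gamma$ as $\sigma\to0$. The triangle inequality completes the proof.

(b) Tilt the law of $\xi\sim\gamma$ by $f(x+\sqrt s\xi)$. Under the tilted law,

$$\nabla u^f(s,x)=s^{-1/2}\,\mathrm{Cov}\big(\nabla\log f(x+\sqrt s\xi),\,\xi\big).$$

For a unit vector $a$, integration by parts gives $\|a\cdot\xi\|_2^2\le1+\Lambda\sqrt s\,\|a\cdot\xi\|_2$, whence $\|a\cdot\xi\|_2\le1+\Lambda\sqrt s$. So $\|\nabla u^f(s,\cdot)\|_{\rm op}\le\Lambda s^{-1/2}+\Lambda^2$.

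Let $D_t=Y_t-u^f(1-t,X_t)$. Itô's formula and (4) give

$$D_t=\mathbb E\Big[D_1+\int_t^1\nabla u^f(1-t',X_{t'})D_{t'}\,dt'\Bigm|\mathcal F_t\Big].$$

By Gronwall's inequality, $\|D_t\|_2\le e^{2\Lambda+\Lambda^2}\|D_1\|_2$. Girsanov's theorem bounds the relative entropy by $\frac12\int_{t_0}^1\|D_t\|_2^2\,dt$, which proves the estimate. For a solution of (2) we get $D=0$, so it is the strong solution of (3) with $u=u^f$. ∎

*Proof of Theorem 3.* (a) By (14), $J'\le\frac34t^2\|\Omega_t\|_2^2+2\sqrt J\,t\|r_t\|_2$. Hence

$$\sqrt{J(1)}\le\Big(J(t_0+)+\frac34\int_{t_0}^1t^2\|\Omega_t\|_2^2\,dt\Big)^{1/2}+\int_{t_0}^1t\|r_t\|_2\,dt .$$

The claim follows from $\nabla\log(q_1/f)(X_1)=e(1,X_1)+Y_1-\nabla\log f(X_1)$.

(b) Let $\psi\in C_c^\infty$ with $\int\psi^2d\mu_{data}=1$. For $a>0$, put $g_a=(\psi^2f+a)/(1+a)\in\mathcal G$. The field $u^{g_a}\in\mathcal U$ has $r=0$ and $\Omega=0$, and its output is $g_a\gamma$. By convexity of the Fisher information,

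$$\mathcal R(u^{g_a})^2=\mathcal I(g_a\gamma\|\mu_{data})\le4\int|\nabla\psi|^2d\mu_{data}+a\,\mathcal I(\gamma\|\mu_{data}).$$

Let $a\to0$. Lower semicontinuity of relative entropy gives $\mathrm{Ent}_{\mu_{data}}(\psi^2)\le2C\int|\nabla\psi|^2d\mu_{data}$. ∎

## 3 Proofs of the lemmas

We repeatedly use the fact that, for small $h$ and $s\le1$,

$$s^{-C}e^{Ch^2/s}e^{-c/s}\le C'e^{-c/(2s)}.\tag{16}$$

We also use the classical theory of (4) for smooth data at time $\sigma$ that are bounded with all their derivatives. There is a unique global bounded smooth solution, and

$$\|u(s)\|_\infty\le\|u(\sigma)\|_\infty,\qquad\|\nabla^ju(s)\|_\infty\le N_j\max\{1,(s-\sigma)^{-j/2}\},\tag{17}$$

where $N_j$ depends only on $j$, $d$ and an upper bound for $\|u(\sigma)\|_\infty$. Indeed, Picard iteration in Duhamel's formula gives the solution and the derivative bounds for a time depending only on $\|u(\sigma)\|_\infty$. The maximum principle then allows continuation.

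*Proof of Lemma 1.* Step (i). A ball $B(x,3)$ meets at most one cube $Q_k(8)$. Move from $x$ by $h+\sqrt s$ in the direction $\pm n_k$ pointing away from $\{z=0\}$, or in any direction if there is no such cube. On the ball of radius $\sqrt s$ around the new point, $F=F_0\ge c$. Hence

$$P_sF(x)\ge c\,e^{-(h+2\sqrt s)^2/(2s)}\ge c'e^{-h^2/s}.$$

The same bound holds for $F^{(k)}$.

The ratio $\nabla^jP_sF/P_sF$ equals $s^{-j/2}$ times the mean of a Hermite tensor of degree $j$ in $\xi$, under the law of $\xi$ tilted by $F(x+\sqrt s\xi)$. Under this law the mean of $e^{|\xi|^2/4}$ is at most $Ce^{h^2/s}$. So the $j$-th moment of $|\xi|$ is at most $C_j(1+h^2/s)^{j/2}$, and the ratio is at most $C_j\lambda^{j/2}$. Derivatives of $\log P_sF$ are polynomials in these ratios of the corresponding total order. This proves (8) for $U^*$, and the proof for $U_k$ is identical.

Step (ii). The functions $F-F_0$ and $F^{(k)}-f_0(hk)$ are bounded, and their supports meet each unit ball in volume at most $Ch$. Also $|\nabla F_0|\le Ch$. Therefore $|P_1F-f_0(h\,\cdot)|\le Ch$, and $|\nabla^jP_sF|+|\nabla^jP_sF^{(k)}|\le Chs^{-C}$ for $j=1,2$. By Step (i),

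$$|\nabla^jU^*|+|\nabla^jU_k|\le Chs^{-C}e^{Ch^2/s},\qquad j=0,1.$$

This proves the last assertion of the lemma. Outside $B(k,3)$ we have $\rho_k\ge2$, so it also proves (9) there, by (16).

The difference $F-F^{(k)}$ vanishes on $B(k,4)$, and its $L^1$ norm on any ball $B(x',1)$ is at most $Ch(1+|x'-k|)$. Hence $|\nabla^jP_s(F-F^{(k)})|\le Che^{-c/s}$ on $B(k,3)$ for $j\le2$. With Step (i) and (16), this gives (9) on $B(k,3)$.

Step (iii). From $\rho_k(x+\sqrt s\xi)^2\ge\frac12\rho_k(x)^2-s|\xi|^2$ we get $P_sG_k\le CG_k^{1/2}$. So $\int G_kP_sF=\int F\,P_sG_k\le C\int FG_k^{1/2}$. On $B(k,4)$ we have $F\le C\kappa(z/h)$ and $\rho_k\ge|z|$. Elsewhere $\rho_k\ge3$. This proves (10). ∎

*Proof of Lemma 2.* Step (i). Fix a smooth probability density $\zeta$ on $\mathbb R^{d-1}$ supported in the unit ball. With $\kappa^h(z)=\kappa(z/h)$, put

$$\Theta(s,y)=\theta_kP_s\zeta(y),\qquad\pi(s,z)=\frac{P_s(\kappa^h1_{(0,\infty)})(z)}{P_s\kappa^h(z)} .$$

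Both $\Theta$ and $\Theta\pi$ solve the linear equation $\partial_s\psi=\frac12\Delta\psi+b\,\partial_z\psi$. Moreover

$$0\le\Theta\le Ch\,e^{-(|y|-1)_+^2/(2s)}\le1 .$$

Since $\kappa^h$ is even and nondecreasing in $|z|$, the function $P_s\kappa^h$ is smallest at $0$. For $z\le0$, the numerator of $\pi$ is at most $\frac12e^{-z^2/(2s)}P_s\kappa^h(0)$. Using symmetry, we get

$$\pi\le e^{-z_-^2/(2s)},\qquad1-\pi\le e^{-z_+^2/(2s)}.\tag{18}$$

Step (ii). For $\sigma>0$, let $\phi$ be the bounded smooth solution of (11) on $[\sigma,1]$ with $\phi(\sigma)=(\Theta\pi)(\sigma)$. It exists on the whole interval because $v=\partial_z\phi$ satisfies

$$\partial_sv=\tfrac12\Delta v+(b+v)\partial_zv+(\partial_zb)v\tag{19}$$

and is therefore bounded a priori.

The function $\phi$ is a supersolution of the linear equation. The function $e^\phi$ is a subsolution, because $(\partial_z\phi)^2\le|\nabla\phi|^2$, and $e^\phi\le1+2\Theta\pi$ at time $\sigma$. Finally, $\phi-\Theta$ solves (11) and is nonpositive at time $\sigma$. The maximum principle gives

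$$0\le\phi\le2\Theta\pi,\qquad0\le\Theta-\phi\le\Theta(1-\pi).\tag{20}$$

Differentiating (11) in $y$ and applying the maximum principle again gives $|\nabla_y\phi|\le Ch$.

Step (iii). Fix $(s,x)$ with $s>2\sigma$, and put $\ell=\lambda(s)^{-1/2}\le\sqrt s$. Rescale the cylinder $[s-\ell^2/2,s]\times B(x,\ell)$ parabolically to unit size. Equation (11) keeps its form. By (8) and (4), the rescaled coefficient $b$ is bounded with all its derivatives, uniformly in $h$, $s$ and $\sigma$.

Let $\psi$ be the rescaled version of either $\phi$ or $\phi-\Theta$, so that $|\psi|\le1$. Bounded solutions of uniformly parabolic equations with quadratic growth in the gradient satisfy interior Hölder estimates for the gradient [19, Chapter V, §3]. Schauder estimates then bound all derivatives of $\psi$ on a smaller cylinder. We may now regard (11) as a linear equation with smooth drift $b+\frac12\partial_z\psi$. This gives $|\nabla^j\psi|\le C_j\sup|\psi|$ at the point corresponding to $(s,x)$.

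Both choices of $\psi$ have the same $z$-derivative. Use $\phi$ if $z\le0$ at $x$, and $\phi-\Theta$ otherwise. By (18) and (20),

$$\sup|\psi|\le Ch\,e^{-(\rho_k(x)-\sqrt s)_+^2/(2s)}\le C'hG_k(s,x).$$

Scaling back proves the first part of (12), uniformly in $\sigma$. The same estimates give a smooth subsequential limit $\phi_k$ as $\sigma\to0$, which inherits all these bounds.

By (18) and (20), $\int\partial_z\phi_k\,dz=\Theta$. Since $\int\Theta\,dy=\theta_k$, the second part of (12) follows. Adding (19) to $\partial_sb=b\,\partial_zb+\frac12\partial_z^2b$ shows that $(b+v)n_k$ solves (4). ∎

*Proof of Lemma 3.* Put $\bar U=U^*+\sum_kV_k$. The fields $U^*$, $U_k$ and $U_k+V_k$ all solve (4). Hence the defect $T=(\bar U\cdot\nabla)\bar U+\frac12\Delta\bar U-\partial_s\bar U$ equals

$$T=\sum_k\Big[\big((U^*-U_k)\cdot\nabla\big)V_k+(V_k\cdot\nabla)(U^*-U_k)\Big]+\sum_{j\ne k}(V_j\cdot\nabla)V_k .$$

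By (7), (8), (9) and (12),

$$|T|\le Ch^2e^{-c/s},\qquad|\nabla\bar U|\le C_0\lambda(s),\qquad0<s\le1,$$

with constants independent of $h$.

Let $U^\sigma$ solve (4) on $[\sigma,\infty)$ with $U^\sigma(\sigma)=\bar U(\sigma)$. The difference $E=U^\sigma-\bar U$ vanishes at time $\sigma$ and satisfies

$$\partial_sE=\tfrac12\Delta E+(U^\sigma\cdot\nabla)E+(E\cdot\nabla)\bar U+T .$$

The maximum principle and Gronwall's inequality give, for $s\le1$,

$$\|E(s)\|_\infty\le\int_\sigma^s\|T(a)\|_\infty\exp\Big(C_0\int_a^s\lambda\Big)da\le Ch^2\int_0^se^{-c/a}a^{-C_0}e^{C_0h^2/a}\,da .$$

By (16), the right-hand side is at most $C'h^2e^{-c/(2s)}$, uniformly in $\sigma$. This is the step that requires the slits to be thin compared with their width.

By (17) and the Arzelà–Ascoli theorem, a subsequence of $U^\sigma$ converges as $\sigma\to0$ to a field $U$ with the stated properties. ∎

*Proof of Lemma 4.* Here $h$ is fixed. Put $w=u-u^f$ and $\mathbb Q=\mathbb Q^f_{t_0}$. Under $\mathbb Q$, the coordinate process $X$ solves (3) with drift $u^f$ and some Brownian motion $W^*$.

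Step (i). We show that

$$\sup_{t<1,\ x}\ \mathbb E^{\mathbb Q}\Big[\int_t^1|w(1-t',X_{t'})|^2dt'\Bigm|X_t=x\Big]\le C_h.\tag{21}$$

The field $w$ is bounded for $s\ge h^2$, and the integral is invariant under our rescaling. By (13), it suffices to treat one field $V_k$ in magnified units. So consider the diffusion with drift $U^*$, started at $x$ with remaining time $s\le1$. We stop it at remaining time $\sigma>0$. The bounds below are uniform in $\sigma$.

Along this diffusion, $\log P_\cdot F$ has drift $\frac12|U^*|^2$. By Lemma 1 and the Cauchy–Schwarz inequality,

$$\mathbb E\int|U^*|\le\Big(2s\log\frac{\sup F}{P_sF(x)}\Big)^{1/2}\le C .$$

By (11), $\phi_k$ has drift

$$-\tfrac12|V_k|^2+(U^*-U_k)\cdot V_k+U^*\cdot\nabla_y\phi_k .$$

The middle term is bounded by (9) and (12), and $\phi_k$ and $\nabla_y\phi_k$ are bounded. Hence $\mathbb E\int|V_k|^2\le C$, which proves (21).

Step (ii). By (21), $N=\int_{t_0}^\cdot w\cdot dW^*$ is a continuous BMO martingale under $\mathbb Q$. The stochastic exponential of such a martingale is a uniformly integrable martingale. It is bounded in $L^p$ for some $p>1$, where $p$ and the bound depend only on the BMO norm [16, Theorems 2.3 and 3.1].

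Under $\tilde{\mathbb Q}=\exp(N_1-\frac12\langle N\rangle_1)\,\mathbb Q$, the coordinate process solves (3) with drift $u$. Pathwise uniqueness holds on $[t_0,1)$, so the strong solution has law $\tilde{\mathbb Q}$. In particular, it has a limit $X_1$, and $f(X_1)>0$ a.s.

Step (iii). Since $\nabla f=0$ on $\{f=0\}$, we have

$$u^f(1-t,X_t)=\mathbb E^{\mathbb Q}[\nabla\log f(X_1)\mid\mathcal F_t].$$

By (6), this converges to $\nabla\log f(X_1)$ in every $L^q(\mathbb Q)$.

The function $P_{1-t_0}f$ is bounded below. So for $t$ near $1$, the $\mathbb Q$-density of $X_t$ is at most a constant times $P_{1-t}f$. Put $s=(1-t)/h^2$. By (7), (12) and (13), for $q\ge1$,

$$\mathbb E^{\mathbb Q}|w(1-t,X_t)|^q\le C_{q,h,t_0}\Big(s^{-q}\sum_k\int G_kP_sF\,dx+e^{-c/s}\Big).$$

Since $\kappa$ vanishes to infinite order at $0$, (10) shows that the right-hand side tends to $0$ as $s\to0$. If $\kappa=\kappa_1$, it is $O(e^{-c_h/s})$. All constants are uniform in $t_0\le\frac12$.

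Hölder's inequality transfers these statements to $\tilde{\mathbb Q}$. This gives the exponential bound, and also $Y_t\to\nabla\log f(X_1)$ in every $L^q$. By (4), $Y$ is a bounded martingale on each interval $[t_0,t]$ with $t<1$. Therefore (2) holds. ∎

*Proof of Lemma 5.* Step (i). In the original units, the set where some $\omega_k$ differs from $1$ has volume $O(h)$. Hence $f\to f_0$ boundedly and in $L^1(\gamma)$. By Lemma 1, $P_{h^2}f\to f_0$ uniformly.

By (13),

$$u(h^2,x)=\nabla\log P_{h^2}f(x)+h^{-1}\sum_kV_k(1,x/h)+O(h).$$

By Lemma 1, (7) and (12), each term is bounded uniformly in $h$. The first converges to $\nabla\log f_0$ in the sense of distributions. For $\psi\in C_c^\infty$, (5) and (12) give

$$\int\psi(x)\,h^{-1}\sum_kV_k(1,x/h)\,dx=\sum_{k\in K}\Big((Mh)^d\psi(hk)A(hk)+O(h^{d+1})\Big)\longrightarrow\int\psi A\,dx .$$

Thus $u(h^2,\cdot)\to\nabla\log f_0+A=\nabla\log g$ weakly-$*$ in $L^\infty$.

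Step (ii). By (17), the fields $u$ are uniformly bounded on $\{s\ge h^2\}$. As $h\to0$, they are precompact in the topology of locally smooth convergence on $\{s>0\}$. Duhamel's formula gives $|u(s)-P_{s-h^2}u(h^2)|\le C\sqrt s$ for $h^2\le s\le1$.

By Step (i), every limit point is therefore a bounded solution of (4) that tends uniformly to $\nabla\log g$ as $s\to0$. Since $\nabla u^g$ is bounded, the maximum principle argument of Lemma 3 identifies it with $u^g$. So $u\to u^g$ pointwise on $(0,1]\times\mathbb R^d$.

Step (iii). Put $t_h=1-h^2$. Let $\hat{\mathbb Q}$ be the law of the diffusion with drift $u^g$ on $[t_0,t_h]$ and drift $u^f$ afterwards. Its density with respect to Wiener measure is

$$\frac{P_{h^2}g(W_{t_h})}{P_{1-t_0}g(W_{t_0})}\cdot\frac{f(W_1)}{P_{h^2}f(W_{t_h})}\le Cf(W_1).$$

By Step (i), $D_{TV}(\hat{\mathbb Q},\mathbb Q^g_{t_0})\to0$ uniformly in $t_0\le\frac12$. Apply Girsanov's theorem on $[0,t]$ and let $t\uparrow1$. This gives

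$$D_{KL}(\hat{\mathbb Q}\|\mathcal L(X))\le C\,\mathbb E\int_0^{t_h}|u-u^g|^2(1-t,W_t)\,dt+C\,\mathbb E\int_{t_h}^1\big(|u-u^f|^2P_{1-t}f\big)(1-t,W_t)\,dt .$$

The first term tends to $0$ by Step (ii) and dominated convergence.

For the second term, use $\kappa(z)\le C\min(1,z^2)$ in (10). Since $\lambda(s)\min(1,s/h^2)\le2/s$, we get $\lambda\int G_kP_sF\le Cs^{-1/2}$. By (7), (12) and (13), the second term is at most

$$Ch^d\sum_k\int_0^1h^2\lambda(s)\int G_kP_sF\,dx\,ds+Ch^4\le C'h^2 .$$

Pinsker's inequality completes the proof. ∎

*Proof of Lemma 6.* In this proof, constants depend only on $d$. We use the following standard facts [1, Chapter 5].

- An $a$-strongly log-concave law has $C_{LS}\le1/a$.
- Multiplying a density by a function $H$ changes $C_{LS}$ by a factor of at most $\sup H/\inf H$.
- Rothaus's inequality holds: $\mathrm{Ent}((\psi+a)^2)\le\mathrm{Ent}(\psi^2)+2\int\psi^2$ for $a\in\mathbb R$.

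We also use the entropy inequality for a probability measure $m$:

$$\int\psi^2H\,dm\le\mathrm{Ent}_m(\psi^2)+\Big(\log\int e^Hdm\Big)\int\psi^2dm.\tag{22}$$

By the second fact, it suffices to treat the normalization of $\eta=\prod_k\omega_k(\cdot/h)\,\gamma$. The mass of $\eta$ lies in $[\frac12,1]$.

Step (i). Put $Q_k=hQ_k(10)$ and $O=\mathbb R^d\setminus\bigcup_khQ_k(8)$. The cubes $Q_k$ are disjoint, and $\eta=\gamma$ on $O$. For small $h$, the Gaussian density varies by a factor of at most $2$ on each $Q_k$.

Let $\psi\in C_c^\infty$ and $\mathcal E=\int|\nabla\psi|^2d\eta$. We extend $\psi$ across the holes, as in homogenization theory [6]. Since $d\ge2$, each shell $Q_k\cap O$ is a connected Lipschitz domain of fixed shape. The Sobolev extension theorem and the Poincaré inequality on the shells give $\tilde\psi\in H^1(\gamma)$ with $\tilde\psi=\psi$ on $O$ and $\int|\nabla\tilde\psi|^2d\gamma\le C\mathcal E$.

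Subtract a constant from both functions so that $\int\tilde\psi\,d\gamma=0$. The Gaussian log-Sobolev and Poincaré inequalities and (22) yield

$$\int_O\psi^2H\,d\gamma\le C\mathcal E\qquad\text{whenever }H\ge0\text{ and }\int_Oe^Hd\gamma\le3.\tag{23}$$

Step (ii). On $Q_k$, the weight $\omega_k(\cdot/h)$ has the form $1-\prod_{i=1}^d(1-a_i)$. Here $a_i$ depends only on the $i$-th local coordinate $x_i$, is log-concave on each half-line, and equals $1$ for $|x_i|\ge8h$. The weight lies between $\max_ia_i$ and $\sum_ia_i$.

Enumerate the $2d$ measures $a_i1_{\{\pm x_i>0\}}1_{Q_k}\gamma$ as $\eta_{k,j}$. On $Q_k$ we have $\eta_{k,j}\le\eta\le\sum_j\eta_{k,j}$.

Each $\eta_{k,j}$ is log-concave on a set of diameter at most $Ch$. Comparing it with its product with $e^{-|x-hk|^2/h^2}$, we see that its normalization has log-Sobolev constant at most $Ch^2$.

The measure $\eta_{k,j}$ equals $\gamma$ on the slab $B_{k,j}=Q_k\cap\{\pm x_i>8h\}\subset O$. Its mass $m_{k,j}$ satisfies $\gamma(B_{k,j})\le m_{k,j}\le C\gamma(B_{k,j})$. For small $h$, we also have $h^2\log(2/m_{k,j})\le1$.

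Step (iii). Let $H\ge0$ with $\int e^Hd\eta\le2$. Let $\bar\psi_{k,j}$ be the $\gamma$-mean of $\psi$ on $B_{k,j}$, and let $\bar H_{k,j}$ be the $\eta_{k,j}$-mean of $H$.

The slab carries a fixed fraction of the mass of $\eta_{k,j}$. So the Poincaré inequality gives $\int(\psi-\bar\psi_{k,j})^2d\eta_{k,j}\le Ch^2\int|\nabla\psi|^2d\eta_{k,j}$. By (22),

$$\int(\psi-\bar\psi_{k,j})^2H\,d\eta_{k,j}\le Ch^2\Big(1+\log\frac2{m_{k,j}}\Big)\int|\nabla\psi|^2d\eta_{k,j}\le C'\int_{Q_k}|\nabla\psi|^2d\eta .$$

By Jensen's inequality,

$$\bar\psi_{k,j}^{\,2}\int H\,d\eta_{k,j}\le C\int_{B_{k,j}}\psi^2\bar H_{k,j}\,d\gamma,\qquad\sum_k\gamma(B_{k,j})e^{\bar H_{k,j}}\le2 .$$

So (23) applies to $H$, and also to $\sum_k\bar H_{k,j}1_{B_{k,j}}$ for each $j$. Summing over $k$ and $j$, we obtain $\int\psi^2H\,d\eta\le C\mathcal E$.

Take first $H=\log2$ and then $H=\log(1+\psi^2/\int\psi^2d\eta)$. Under the normalization of $\eta$, both $\int\psi^2$ and $\mathrm{Ent}(\psi^2)$ are then at most $C\mathcal E$. Rothaus's inequality restores the constant subtracted in Step (i). ∎

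*Proof of Lemma 7.* Step (i). Write $v(t,x)=u(1-t,x)$. By Girsanov's theorem,

$$q_t(x)=\mathbb E\Big[\exp\Big(\int_{t_0}^tv(a,W_a)\cdot dW_a-\frac12\int_{t_0}^t|v(a,W_a)|^2da\Big)\Bigm|W_t=x\Big].$$

Write the conditioned path as $ax/t$ plus a Brownian bridge. Since $u\in\mathcal U$, the exponent and each of its $x$-derivatives are bounded by $C_u|x|$ plus a random variable with Gaussian tails, uniformly in $(t,x)$.

Hence $q_t$, $1/q_t$ and every spatial derivative of $q_t$ grow at most exponentially in $|x|$, uniformly in $t\in(t_0,1]$. This justifies the differentiations and integrations by parts below. It also shows that $J(t)=O(t^2)$.

If $t_0>0$, the same formula gives $q_t\to1$ and $\nabla q_t\to0$ as $t\downarrow t_0$. In both cases, $J(t_0+)=t_0^2\|Y_{t_0}\|_2^2$.

Step (ii). Let $\varrho_t$ be the Lebesgue density of $X_t$, so that $\nabla\log\varrho_t=v+e-x/t$. The forward Kolmogorov equation and the definition of $r$ read

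$$\partial_t\log q_t=\tfrac12\operatorname{div}(e-v)+\tfrac12|e|^2-\tfrac12|v|^2-\frac{x\cdot e}t,$$

$$\partial_tv=r-\nabla\big(\tfrac12|v|^2+\tfrac12\operatorname{div}v\big)-\Omega v-\tfrac12\operatorname{div}\Omega,$$

where $(\operatorname{div}\Omega)_i=\sum_j\partial_j\Omega_{ij}$. Subtract the second equation from the gradient of the first, and use $\partial_ie_j=\partial_je_i+\Omega_{ij}$. This gives

$$\partial_te=\tfrac12\Delta e+\big((\nabla\log\varrho_t-v)\cdot\nabla\big)e-\frac et-r+\frac1{\varrho_t}\operatorname{div}(\varrho_t\Omega).$$

Insert this into

$$\frac d{dt}\int|e|^2\varrho_t=\int\Big(2e\cdot\partial_te+v\cdot\nabla|e|^2+\tfrac12\Delta|e|^2\Big)\varrho_t .$$

Since $\int(\Delta|e|^2+\nabla\log\varrho_t\cdot\nabla|e|^2)\varrho_t=0$, we obtain

$$\frac d{dt}\int|e|^2\varrho_t=\int\Big(-|\nabla e|^2-\frac2t|e|^2-2e\cdot r-2\sum_{i,j}\Omega_{ij}\,\partial_je_i\Big)\varrho_t .$$

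The antisymmetric part of the matrix $(\partial_je_i)$ is $-\Omega/2$. Thus $|\nabla e|^2=|S|^2+\frac14|\Omega|^2$, and the last term equals $|\Omega|^2$. Multiplying by $t^2$ gives (14). ∎
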